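# The Worst-Case Rate of a Derivative-Free Descent Method for Nonlinear Complementarity Problems: Dependence on $p$ and $\theta$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Lu proved that the derivative-free descent method of Hu, Huang and Chen, based on the merit function $\Psi_{\theta p}$, converges linearly on smooth strongly monotone complementarity problems when $p\ge2$. Their experiments suggested that the rate improves as $p$ increases and as $\theta$ decreases. We study how far these conclusions extend. Linear convergence holds for every $p>1$ and $\theta\in(0,1]$, but the exponent in its complexity is unbounded as $p\downarrow1$. Fix a dimension $n\ge2$ and a monotonicity modulus at most $\theta/6$, and let $1/\kappa$ be the cocoercivity constant. For $p$ in an explicit interval next to $1$, the worst-case number of iterations per digit of accuracy is of order $\kappa^{p/(2(p-1))}$, up to a factor $\ln\kappa$. For $p\ge2$, on a fixed and sufficiently ill-conditioned class of problems, the best global Q-linear factor is $1-\Theta(\theta^{2/p}/p^2)$ as $p\theta^{-1/p}\to\infty$. In this case the worst-case number of iterations per digit is at least of order $p\theta^{-1/p}$. The lower bounds use symmetric positive definite linear problems in two variables. At $\theta=0$ the method can stall away from the solution. A simple safeguard removes the growing exponent and, for $p\ge2$ and $0<\theta\le1/2$, all dependence on $\theta$ and $p$.

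**Key words:** Nonlinear complementarity problems, merit function, derivative-free descent method, iteration complexity, lower bound.

**AMS subject classifications:** 90C33, 65K10, 90C60

## 1 Introduction

Given $F:\Re^n\to\Re^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$
A standard approach is to minimize a merit function whose zeros are the solutions [5]. Hu, Huang and Chen [7] introduced the family
$$\Psi_{\theta p}(x)=\sum_{i=1}^n\psi(x_i,F_i(x)),\qquad \psi=\tfrac12\phi^2,\qquad \phi(a,b)=N(a,b)-a-b,$$
where $p>1$, $\theta\in(0,1]$, and $N$ is the norm
$$N(a,b)=\big(\theta|a|^p+\theta|b|^p+(1-\theta)|a-b|^p\big)^{1/p}.$$
The case $\theta=1$ gives the generalized Fischer–Burmeister function studied in [4], and the limit $\theta=0$ gives the natural residual. The descent method of [7], recalled as Algorithm 2.1, uses no derivatives of $F$. Its line search reduces the steplength by a factor $\gamma$ and a weight in the direction by a factor $\eta>\gamma$.

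Line searches of this kind go back to Yamada, Yamashita and Fukushima [13]. Linear convergence of related methods under strong monotonicity was proved in [8, 10, 13]. Two papers are closest to our subject. Chen, Gao and Pan [3] obtained a local rate estimate for a penalized version of the case $\theta=1$, and their estimate worsens as $p$ decreases. Gu and Lu [6] proved global linear convergence of Algorithm 2.1 for $p\ge2$, when $F$ is strongly monotone and $F,\nabla F$ are Lipschitz continuous. From experiments they inferred that larger $p$ and smaller $\theta$ give better rates. These theorems give upper bounds only, and we know of no published lower bound describing the effect of $p$ or $\theta$.

In this paper we prove such lower bounds, together with upper bounds. Put
$$q=\frac p{p-1},\qquad r=\frac{\ln\gamma}{\ln\eta}>1,\qquad \Lambda=p\,\theta^{-1/p}.$$
Consider the $\lambda$-strongly monotone, $1/\kappa$-cocoercive maps in dimension $n\ge2$. For gradient maps, $\kappa$ is simply the Lipschitz constant. Let $\mathcal Q_n$ be the best global Q-linear factor of the merit values on this class. Let $\mathcal I_n(\varepsilon)$ be the worst-case number of iterations needed to reduce the merit value by a factor $\varepsilon\le1/2$. Our results are the following.

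- Linear convergence holds for all $p>1$, without differentiability of $F$ (Theorem 3.1).
- Fix $\theta$, $p$ and $\lambda\le\theta/6$, and let $\kappa\to\infty$. If $q\ge2r$, then $1-\mathcal Q_n\asymp\kappa^{-q}$. If $q\ge4r$, then $\mathcal I_n(\varepsilon)$ has order $\kappa^{q/2}\ln(1/\varepsilon)$, up to a factor $n\ln(n\kappa)$ (Theorem 4.1).
- Fix $\lambda\le0.95$ and a sufficiently large $\kappa$, and let $\Lambda\to\infty$ with $p\ge2$. Then $1-\mathcal Q_n\asymp\Lambda^{-2}$ and $\mathcal I_n(\varepsilon)\ge c\Lambda\ln(1/\varepsilon)$ (Theorem 4.2). Thus both trends observed in [6] are eventually reversed in the worst case. At $\theta=0$ convergence can fail (Proposition 4.1).
- If $x^0\ge0$ and steplengths are capped at $1/16$, then the Q-linear factor is at most $1-c\kappa^{-2r}$ for every $p>1$. The constant $c$ is independent of $\theta,p$ when $p\ge2$ and $0<\theta\le1/2$ (Theorem 3.2).

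The experiments in [6] use $\gamma=0.6$ and $\eta=0.8$, so $r\approx2.29$. For their value $p=1.1$, the worst-case exponent of $\kappa$ in fixed dimension is therefore exactly $5.5$. For each $p\ge2$ it is at most $2r\approx4.58$.

Section 2 recalls the algorithm and some basic facts. Section 3 contains the upper bounds, Section 4 the lower bounds, and Section 5 some remarks.

We write $\Psi=\Psi_{\theta p}$ and $a_-=\max\{-a,0\}$, the latter componentwise for vectors. Subscripts $a,b$ on $N,\phi,\psi$ denote partial derivatives, and $\|\cdot\|$ is the Euclidean norm. We put $\chi(\xi)=\operatorname{sgn}(\xi)|\xi|^{p-1}$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\theta,p,\lambda$ and the line search parameters. A constant is *uniform* if it does not depend on $\theta,p$. The symbol $\asymp$ denotes two-sided bounds up to constants.

## 2 Preliminaries

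**Definition 2.1** *For $0<\lambda\le1$ and $\kappa\ge2$, let $\mathcal F_n(\lambda,\kappa)$ be the set of maps $F:\Re^n\to\Re^n$ such that, for all $x,y$,*
$$\langle F(x)-F(y),x-y\rangle\ge\max\{\lambda\|x-y\|^2,\ \kappa^{-1}\|F(x)-F(y)\|^2\}.$$

Every such map is $\kappa$-Lipschitz. Conversely, a $\lambda$-strongly monotone, $L$-Lipschitz map belongs to this class when $\kappa\ge L^2/\lambda$. If it is a gradient, then $\kappa\ge L$ suffices [2]. In particular, the class contains all affine maps with a symmetric matrix whose spectrum lies in $[\lambda,\kappa]$.

**Lemma 2.1** *Let $p>1$, $\theta\in(0,1]$ and $c_0=2-(2\theta)^{1/p}$.*

*(i) The sign of $\phi(a,b)$ is opposite to that of $\min\{a,b\}$, and*
$$c_0|\min\{a,b\}|\le|\phi(a,b)|\le4|\min\{a,b\}|.$$

*(ii) Away from the origin, $\phi$ is continuously differentiable, $\phi_a,\phi_b\in[-2,0]$, and $\phi_a+\phi_b\le-c_0$.*

*(iii) The function $\psi$ is continuously differentiable, and $\psi_a\psi_b\ge0$, with equality only where $\phi=0$.*

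*(iv) If $\phi(z)>0$, then $\psi(z')\ge\psi(z)+\nabla\psi(z)^T(z'-z)$ for all $z'\in\Re^2$.*

Parts (i)–(iii) come from [7, Propositions 2.3 and 2.5] and [6, Lemmas 3.1 and 3.3]. The bounds in (ii) also follow from $|\nabla N(z)^Th|\le N(h)$. Part (iv) holds because $\frac12\max\{\phi,0\}^2$ is a convex minorant of $\psi$ that agrees with $\psi$ near $z$.

At a point $x$, define vectors $G$ and $H$ by $G_i=\psi_a(x_i,F_i(x))$ and $H_i=\psi_b(x_i,F_i(x))$.

**Algorithm 2.1** ([6, 7])

**Step 0** Choose $x^0\in\Re^n$ and $\sigma,\gamma,\eta\in(0,1)$ with $\gamma<\eta$. Set $k=0$.

**Step 1** Put $x=x^k$. If $\Psi(x)=0$, stop.

**Step 2** For $t=0,1,\dots$, put
$$s=\gamma^t,\qquad w=\eta^t,\qquad D=H+wG,\qquad x^+=x-sD.$$
Let $t_k$ be the first $t$ that passes the test
$$\Psi(x^+)\le(1-\sigma s^2)\Psi(x),\tag{2.1}$$
and let $x^{k+1}$ be the corresponding point $x^+$.

**Step 3** Increase $k$ by one and return to Step 1.

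We keep this notation throughout. Note that $s=w^r\le w$. By Lemma 2.1, $D_i$ has the sign of $\min\{x_i,F_i(x)\}$, and
$$|D_i|\le16|\min\{x_i,F_i(x)\}|,\qquad \|D\|\ge\|H\|,\qquad \|G\|^2+\|H\|^2\ge c_0^2\Psi(x).\tag{2.2}$$
Consequently,
$$s\le1/16\quad\Longrightarrow\quad (x_i^+)_-\le(x_i)_-\ \text{ for all } i.\tag{2.3}$$

**Definition 2.2** *Let $\mathcal Q_n$ be the supremum of $\Psi(x^1)/\Psi(x^0)$. For $0<\varepsilon\le1/2$, let $\mathcal I_n(\varepsilon)$ be the supremum of $\min\{k:\Psi(x^k)\le\varepsilon\Psi(x^0)\}$. Both suprema are over $F\in\mathcal F_n(\lambda,\kappa)$ and $x^0$ with $\Psi(x^0)>0$.*

Both quantities are nondecreasing in $n$, since one can append coordinates with $F_i(x)=x_i$ and $x_i^0=0$. We also use the following error bound.

**Theorem 2.1** ([11]) *If $F$ is $\lambda$-strongly monotone and $L$-Lipschitz, and $x^*$ is the solution of the NCP, then $\|x-x^*\|\le\frac{L+1}\lambda\|\min\{x,F(x)\}\|$ for all $x$.*

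## 3 The Rate of Convergence

Firstly, we estimate the Taylor remainder
$$R(z,h)=\psi(z+h)-\psi(z)-\nabla\psi(z)^Th,\qquad z=(a,b),\quad h=(h_1,h_2).$$
For $p<2$, a quadratic bound can fail only in the sectors
$$S_1=\{a<0,\ |b|\le2|a|\},\qquad S_2=\{b<0,\ 2|a|<|b|\}.$$

**Lemma 3.1** *(i) If $\phi(z)\le0$, then $R(z,h)\le4\|h\|^2$.*

*(ii) If $p\ge2$, then $R(z,h)\le4\Lambda\|h\|^2$.*

*(iii) If $1<p<2$, then*
$$R(z,h)\le C\big(\|h\|^2+\mathbf 1_{S_1}(z)|a|^{2-p}\|h\|^p+\mathbf 1_{S_2}(z)|b|^{2-p}|h_1|^p\big).$$

**Proof:** We have $\|\nabla\phi\|^2\le8$, so $R(0,h)\le4\|h\|^2$. For $z\ne0$,
$$R(z,h)=\tfrac12\big(\phi(z+h)-\phi(z)\big)^2+\phi(z)\big[N(z+h)-N(z)-\nabla N(z)^Th\big].\tag{3.1}$$
The first term is at most $4\|h\|^2$, and the bracket is nonnegative. This proves (i).

For $p\ge2$, differentiation and Hölder's inequality give
$$0\le h^T\nabla^2N(z)h\le(p-1)N(h)^2/N(z).$$
Moreover, $N(h)^2\le2\|h\|^2$ and $|\phi(z)|\le4\theta^{-1/p}N(z)$. Hence $\nabla^2\psi\preceq8\Lambda I$ away from the origin, which proves (ii).

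For (iii), we may assume $\phi(z)>0$. Put $m=-\min\{a,b\}>0$, so that $\phi(z)N(z)^{1-p}\le Cm^{2-p}$. By concavity of the $p$-th root, the last term of (3.1) is at most
$$Cm^{2-p}\big[B(a,h_1)+B(b,h_2)+B(a-b,h_1-h_2)\big],$$
where
$$B(\xi,e):=|\xi+e|^p-|\xi|^p-p\chi(\xi)e\le C\min\{|e|^p,\ |\xi|^{p-2}e^2\}.$$
On $S_1$ we have $m\le2|a|$, and we use the first bound on $B$. Outside $S_1$ we have $|b|\ge m$ and $|a-b|\ge m/2$. Each term whose first argument has modulus at least $m/2$ contributes at most $C\|h\|^2$. Finally, $|a|<m/2$ occurs only on $S_2$, where $m=|b|$, and there we use $B(a,h_1)\le C|h_1|^p$. □

Secondly, we examine one trial step. Let $F\in\mathcal F_n(\lambda,\kappa)$ and put
$$\Delta F=F(x^+)-F(x),\qquad E=\langle\Delta F,x^+-x\rangle.$$
Let $z_i=(x_i,F_i(x))$, $h^i=(-sD_i,\Delta F_i)$ and $R_i=R(z_i,h^i)$. Then
$$\lambda s^2\|D\|^2\le E,\qquad\|\Delta F\|^2\le\kappa E,\qquad\sum_i\|h^i\|^2\le2\kappa E/\lambda.\tag{3.2}$$
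Since $H=D-wG$, the first-order change in $\Psi$ is
$$-s\langle G,D\rangle+\langle H,\Delta F\rangle=-s\langle G,H\rangle-sw\|G\|^2-E/s-w\langle G,\Delta F\rangle.$$
The last term is at most $\frac{sw}2\|G\|^2+\frac{w\kappa}{2s}E$. By (2.2) and (3.2), it follows that for $w\le1/\kappa$,
$$\Psi(x^+)-\Psi(x)\le-s\langle G,H\rangle-\frac{\lambda c_0^2}4sw\Psi(x)-\frac E{4s}+\sum_iR_i.\tag{3.3}$$

**Lemma 3.2** *(i) If $p\ge2$, then (2.1) holds whenever $s\le c\min\{\kappa^{-r},(\Lambda\kappa)^{-1}\}$, with $c$ uniform.*

*(ii) Let $1<p<2$ and $A^2=\sum_{i:\,z_i\in S_1}x_i^2$. There is a constant $c_1\in(0,1/16]$ such that, for $w\le c_1/\kappa$,*
$$\Psi(x^+)-(1-\sigma s^2)\Psi(x)\le-cs\big(A^2+w\Psi(x)\big)+CsA^2\big(\kappa s^{2/q}\big)^{p/(2-p)}.\tag{3.4}$$

**Proof:** (i) Lemma 3.1 gives $\sum R_i\le8\Lambda\kappa E/\lambda$. By (3.3), the test is passed if
$$w\le1/\kappa,\qquad s\le\lambda/(32\Lambda\kappa),\qquad w^{r-1}\le\lambda c_0^2/4.$$
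Since $c_0\ge2-\sqrt2$, the constant is uniform.

(ii) The function $\phi$ is positive on the closure of $S_1\cup S_2$, except at the origin. Lemma 2.1(iii), homogeneity and compactness therefore give
$$\psi_a(z)\psi_b(z)\ge c\|z\|^2,\qquad|\psi_b(z)|\ge c\|z\|\qquad(z\in S_1\cup S_2).\tag{3.5}$$
On $S_2$ we have $|sD_i|\le16s|F_i(x)|$. Lemma 3.1(iii) and Hölder's inequality now yield
$$\sum_iR_i\le C\kappa E+Cs^p\langle G,H\rangle+CA^{2-p}(\kappa E)^{p/2}.$$
For small $c_1$, the first two terms are at most $E/(8s)$ and $\frac s2\langle G,H\rangle$, respectively. We treat the third by Young's inequality, as is usual for Hölder continuous gradients [9]. It is at most
$$\frac E{8s}+CA^2(\kappa s)^{p/(2-p)}=\frac E{8s}+CsA^2\big(\kappa s^{2/q}\big)^{p/(2-p)}.$$
Insert these bounds in (3.3). Then use $\langle G,H\rangle\ge cA^2$, and decrease $c_1$ so that $\sigma s\le\lambda c_0^2w/8$. □

Thirdly, we count iterations. The test (2.1) guarantees a relative decrease of order only $s^2$. To reach the sharp exponent, we charge very short steps to the negative part of $x$, some components of which decrease at order $s$.

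**Theorem 3.1** *Let $p>1$, $\theta\in(0,1]$ and $F\in\mathcal F_n(\lambda,\kappa)$. Then Algorithm 2.1 is well defined, $\Psi(x^{k+1})\le\mathcal Q_n\Psi(x^k)$ with $\mathcal Q_n<1$, and $\{x^k\}$ converges R-linearly to the solution.*

*(i) If $p\ge2$, then $1-\mathcal Q_n\ge c\min\{\kappa^{-2r},(\Lambda\kappa)^{-2}\}$, with $c$ uniform.*

*(ii) If $1<p<2$, then $1-\mathcal Q_n\ge c\kappa^{-\max\{2r,q\}}$ and*
$$\mathcal I_n(\varepsilon)\le C\Big(\kappa^{2r}+\kappa^{q/2}\min\big\{n\ln(n\kappa),\ \kappa^{2/(2-p)}\big\}\Big)\ln\frac1\varepsilon.$$

**Proof:** Part (i) follows from Lemma 3.2(i) and (2.1).

Let $p<2$. By (3.4), the line search terminates. Let $\bar t$ be the least $t$ with $\eta^t\le c_1/\kappa$, and call iteration $k$ *short* if $t_k>\bar t$. Every other iteration has steplength at least $c\kappa^{-r}$.

In a short iteration, both $t_k-1$ and $\bar t$ fail the test. Applying (3.4) to these two trials gives, respectively,
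$$\gamma^{t_k}\ge c\kappa^{-q/2},\qquad A^2\ge c\kappa^{-2/(2-p)}\Psi(x^k).\tag{3.6}$$
This proves the bound on $\mathcal Q_n$. In both ranges of $p$, R-linear convergence follows from Theorem 2.1 and Lemma 2.1(i).

Now start from any iterate, with merit value $\Psi_0$, and count the iterations until this value is halved. By (2.1), at most $C\kappa^{2r}$ of them are not short, and at most $C$ have steplength greater than $1/16$. The latter divide the remaining iterations into at most $C+1$ runs.

Within a run, no $(x_i)_-$ increases, by (2.3). Also $\|x_-\|^2\le C\Psi_0$, by Lemma 2.1(i). By (3.5) and (3.6), a short iteration multiplies $(x_i)_-$ by at most $1-c\kappa^{-q/2}$ whenever $z_i\in S_1$. This gives two bounds on the number of short iterations in a run.

(a) Each short iteration decreases $\|x_-\|^2$ by at least $c\kappa^{-q/2}A^2$. By (3.6), there are at most $C\kappa^{q/2+2/(2-p)}$ of them.

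(b) In each short iteration, some $i$ satisfies $z_i\in S_1$ and $x_i^2\ge c\kappa^{-2/(2-p)}\Psi_0/n$. A given $i$ can do so at most $C\kappa^{q/2}\ln(n\kappa)$ times.

Summing over the runs and over $\lceil\log_2(1/\varepsilon)\rceil$ halvings completes the proof. □

Finally, we show that the terms involving $q$ and $\Lambda$ can be avoided by keeping the iterates nonnegative.

**Theorem 3.2** *Let $p>1$, $\theta\in(0,1]$ and $F\in\mathcal F_n(\lambda,\kappa)$. Take $x^0\ge0$, and in Step 2 try only those $t$ with $\gamma^t\le1/16$. Then*
$$\Psi(x^{k+1})\le(1-c\kappa^{-2r})\Psi(x^k)\quad\text{for all }k.$$
*The constant $c$ is uniform over $p\ge2$ and $0<\theta\le1/2$.*

**Proof:** By (2.3), all iterates are nonnegative. Thus $A=0$, and the first assertion follows from Lemma 3.2.

Let $p\ge2$ and $\theta\le1/2$. If $a\ge0>b$ and $a+|b|=1$, then $1/2\le N^p\le1$, and direct differentiation gives
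$$N_{bb}=(p-1)N^{1-2p}a^2\big[\theta^2|ab|^{p-2}+\theta(1-\theta)(a^{p-2}+|b|^{p-2})\big].$$
Hence $|b|N_{bb}\le2(p-1)(a^{p-1}|b|+a|b|^{p-1})\le4$. By homogeneity, $\psi_{bb}=\phi_b^2+\phi N_{bb}\le20$ whenever $a\ge0>b$. The same bound holds for $a\ge0$ and $b>0$, where $\phi\le0$.

Consider $z_i=(a,b)$ with $b<0$, and let $(a^+,b^+)$ be its trial value. Then $a^+\ge a\ge0$. If $b^+\le0$, then $\psi(a^+,b^+)\le\psi(a,b^+)$. If $b^+>0$, then $\psi(a^+,b^+)\le8(b^+-b)^2$. Moreover, $N_b(z_i)\le0$ implies $|G_i|\le2|H_i|$. Therefore
$$R_i\le18\|h^i\|^2+sG_iD_i\le18\|h^i\|^2+sG_iH_i+4swH_i^2.$$
By Lemma 3.1(i), the final bound also holds when $b\ge0$. Summing and using (3.2), we get
$$\sum_iR_i\le s\langle G,H\rangle+\frac{36\kappa s+4w}\lambda\cdot\frac Es.$$
By (3.3), the test is passed whenever $w\le c/\kappa$, with $c$ uniform. □

## 4 Lower Bounds

We return to Algorithm 2.1 without the safeguard. In the first two examples the iterates jump back and forth across a narrow valley of $\Psi$. Zigzagging of this kind is familiar for steepest descent on nonsmooth convex functions [1, 12]. Here $\Psi$ is continuously differentiable, and every trial has its own direction. We must show that all longer trials fail at every iteration.

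### 4.1 The case $1<p<2$

**Theorem 4.1** *Let $1<p<2$, $q>r$ and $\theta\in(0,1]$. For every sufficiently large $\kappa$, there are an affine map $F\in\mathcal F_2(\theta/6,\kappa)$ with a symmetric matrix and a nonempty open set of starting points for which*
$$\Psi(x^{k+1})\ge(1-C\kappa^{-q/2})\Psi(x^k)>0\quad\text{for all }k.\tag{4.1}$$
*For another starting point, $\Psi(x^1)\ge(1-C\kappa^{-q})\Psi(x^0)>0$.*

*Consequently, for $n\ge2$, $\lambda\le\theta/6$ and large $\kappa$:*

*(i) if $q\ge2r$, then $1-\mathcal Q_n\asymp\kappa^{-q}$;*

*(ii) if $q\ge4r$, then*
$$c\,\kappa^{q/2}\ln\frac1\varepsilon\le\mathcal I_n(\varepsilon)\le C\,\kappa^{q/2}\min\{n\ln(n\kappa),\kappa^3\}\ln\frac1\varepsilon.$$

**Proof:** **Step 1: the problem and its homogeneous model.** Put $\beta=(2-\theta)^2$ and $m=2\theta/\beta\in[\theta/2,2]$. For $\mu\ge2$, let
$$F(x)=\begin{pmatrix}\mu&\mu\\ \mu&\mu+m\end{pmatrix}\begin{pmatrix}x_1\\x_2-1\end{pmatrix}.$$
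The determinant is $\mu m$ and the trace is at most $3\mu$. Hence the spectrum lies in $[\theta/6,3\mu]$.

Use the coordinates $u=-x_1$ and $b=F_1(x)$. Then $F_2=mu+\nu b$, where $\nu=1+m/\mu$. Since $\nabla\phi(1,0)=(0,\theta-2)$, as $(u,b)\to0$ we have
$$\psi(x_2,F_2)=\tfrac\beta2F_2^2+o(\|(u,b)\|^2),\qquad\nabla\psi(x_2,F_2)=(0,\beta F_2)+o(\|(u,b)\|).\tag{4.2}$$
We first omit these error terms. The resulting model has the merit function
$$\hat\Psi(u,b)=\psi(-u,b)+\tfrac\beta2(mu+\nu b)^2$$
and the trial points
$$u^+=u+sD_1,\qquad b^+=b-s\mu(D_1+D_2),$$
where $D_1=(\psi_b+w\psi_a)(-u,b)$ and $D_2=\beta(mu+\nu b)$.

**Step 2: the parameters.** Fix $\delta>0$ with
$$3\delta\le1-\sqrt\eta,\qquad(1+\delta)^2<1/\gamma,\qquad1+\delta<2^{2-p},$$
and put $K=400/\delta^2$. The odd map $\xi\mapsto\xi-2\chi(\xi)$ exchanges $1$ and $-1$, and its derivative at these points is $3-2p\in(-1,1)$. We can therefore fix $0<\alpha\le\min\{\delta,\gamma\theta/(2K)\}$ such that it maps
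$$X=\{\xi:\ \big||\xi|-1\big|\le\alpha\}$$
into the interior of $X$. Let $X'=X\cup[-1,-1/2]$.

For a large integer $l$, define $j$ and $\zeta$ by
$$j=4\eta^{l+1/2}=2\theta\zeta^{p-1}.$$
Let $T$ be the least integer with $s_*:=\gamma^T\le2j\zeta/K$, and set $\mu=2\zeta/(js_*)$. Then
$$K\le\mu j^2=2j\zeta/s_*<K/\gamma.\tag{4.3}$$
In Steps 2–4, asymptotic notation refers to $l\to\infty$. Since $q>\max\{2,r\}$, we have $s_*\asymp j^q$, and each of $\zeta$, $\eta^T$ and $1/\mu$ is $o(j)$.

As $b\to0$,
$$\psi_a(-1,b)=-4+O(b),\qquad\psi_b(-1,b)=-2\theta+2\theta\chi(b)+O(b).$$
Recall that $\beta m=2\theta$. At $(u,b)=(1,\zeta\xi)$, uniformly for $|\xi|\le2$ and $w\le1$, it follows that
$$D_1+D_2=j\chi(\xi)-4w+o(j),\qquad-7\le D_1\le-\theta,\tag{4.4}$$
$$\partial_b\hat\Psi=j\chi(\xi)+o(j),\qquad0\le\partial_u\hat\Psi\le9,\qquad\hat\Psi=2+\theta m+j\zeta\big(|\xi|^p/p+o(1)\big).\tag{4.5}$$

**Step 3: longer trials fail.** Let $u=1$ and $\xi\in X'$. For every integer $t$, the number $4w/j=\eta^{t-l-1/2}$ differs from $1$ by at least $1-\sqrt\eta\ge3\delta$. For positive $\xi\in X'$ we have $|\chi(\xi)-1|\le\delta$, and for negative $\xi\in X'$ we have $\chi(\xi)\le-1/2$. Thus (4.4) gives
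$$|D_1+D_2|\ge\delta j.\tag{4.6}$$
Put
$$\rho=\frac{|b^+-b|}{2|b|}=\frac s{s_*}\cdot\frac{|D_1+D_2|}{j|\xi|}.$$
We claim that a trial with $\rho\ge1+\delta$ increases $\hat\Psi$. Let $b'=(1+\delta)|b|\operatorname{sgn}(b^+)$. Then
$$|b^+|-|b'|\ge|b^+-b|-(2+\delta)|b|\ge\tfrac\delta3|b^+-b|.$$
By (4.5), $\hat\Psi(1,b')\ge\hat\Psi(1,b)$, and $\partial_b\hat\Psi(1,b')$ has the sign of $b'$ and modulus at least $j/2$. By Lemma 2.1(iv), $\hat\Psi$ lies above its tangent plane at $(1,b')$. Using (4.3)–(4.6), we obtain
$$\hat\Psi(u^+,b^+)-\hat\Psi(1,b)\ge-63s+\frac j2\cdot\frac\delta3\cdot s\mu\delta j\ge s\Big(\frac{\delta^2K}6-63\Big)>0,$$
as claimed.

If $s/s_*\ge2/\delta$, then (4.6) gives $\rho\ge3/2$. Otherwise $w=O(\eta^T)=o(j)$, and
$$\rho=(s/s_*)\big(|\xi|^{p-2}+o(1)\big).$$
By the choice of $\delta$, every trial $t<T$ therefore increases $\hat\Psi$, for all $\xi\in X'$. So does the trial $t=T$ at $\xi=-1/2$.

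**Step 4: the trial $T$ passes on $X$.** For $\xi\in X$ and $t=T$, (4.4) gives
$$1-7s_*\le u^+\le1-\theta s_*,\qquad\xi^+:=\frac{b^+}{\zeta u^+}=\xi-2\chi(\xi)+o(1).$$
Thus $\xi^+$ lies in the interior of $X$. By (4.3) and (4.5), the quotient $\hat\Psi(1,\zeta\xi^+)/\hat\Psi(1,\zeta\xi)$ differs from $1$ by at most $2\alpha j\zeta\le\theta s_*/2$. Since $\hat\Psi$ is homogeneous of degree two,
$$1-16s_*<\frac{\hat\Psi(u^+,b^+)}{\hat\Psi(1,b)}\le1-\frac{\theta s_*}2<1-\sigma s_*^2.$$

**Step 5: the true iteration.** Fix a large $l$ and start from $(u,\zeta\xi u)$. Divide the true trial points by $u$ and the true merit values by $u^2$. By (4.2), as $u\downarrow0$ these quantities tend to their model values, uniformly for $\xi\in X'$ and $0\le t\le T$. The strict inequalities of Steps 3 and 4 therefore persist for $0<u\le u_0$, for some $u_0>0$.

It follows that the region $\{0<u\le u_0,\ \xi\in X\}$ is invariant. In this region, $t_k=T$ and $\Psi(x^{k+1})>(1-16s_*)\Psi(x^k)$.

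Next, keep $u=u_0$ and move $\xi$ from $-1$ to $-1/2$. All trials $t<T$ fail throughout. The trial $T$ passes at the first endpoint and fails at the second. At some intermediate point it passes with equality, and there $\Psi(x^1)=(1-\sigma s_*^2)\Psi(x^0)$.

Given $\kappa$, take the largest $l$ with $3K/(\gamma j^2)\le\kappa$. Then $3\mu\le\kappa$ and $s_*\asymp\kappa^{-q/2}$. This proves both assertions about the example. Parts (i) and (ii) now follow from Theorem 3.1, since $q\ge4r$ implies $2/(2-p)<3$. □

### 4.2 The case $p\ge2$

We first locate a ray across which the slope of $N$ changes by a fixed amount within a distance of order $1/\Lambda$. Put $\vartheta=\theta^{1/p}$ and
$$\tau=\begin{cases}1-\vartheta,&\vartheta\le1/20,\\1,&\vartheta>1/20.\end{cases}$$

**Lemma 4.1** *Let $p\ge2$ and $f(g)=N(-1,g-1)$. If $\Lambda$ exceeds an absolute constant, then*
$$f'(1-\tau+20/\Lambda)-f'(1-\tau-20/\Lambda)\ge1/50.$$

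**Proof:** The function $f$ is convex, $f\ge\vartheta$, and for $g\le1$,
$$f'(g)=\frac{(1-\theta)\chi(g)-\theta(1-g)^{p-1}}{f(g)^{p-1}}.$$

**Case (i):** $\vartheta\le1/20$. At $g=\vartheta(1+2/p)=\vartheta+2/\Lambda$ we have $g^p\ge4\theta$, so $f^p\le2\theta+g^p\le\frac32g^p$. Thus $f'\ge\frac23(1-\theta)-\vartheta>0.6$. At $g=\vartheta(1-2/p)$ we have $f'\le(1-2/p)^{p-1}\le1/e<0.4$.

**Case (ii):** $\vartheta>1/20$. Here $p>\Lambda/20\to\infty$ and $p^{1-p}/\theta\to0$. Hence
$$f'(\pm1/p)=-\vartheta\Big(\frac1{1+e^{\pm1}}+o(1)\Big).$$
The difference is $\vartheta\big(\frac{e-1}{e+1}+o(1)\big)>1/50$, and $1/p<20/\Lambda$.

In both cases, monotonicity of $f'$ completes the proof. □

**Theorem 4.2** *There are constants $\kappa_0,\Lambda_0,C_0$, depending only on $\sigma,\gamma,\eta$, with the following property. Let $p\ge2$, $\theta\in(0,1]$ and $\Lambda\ge\Lambda_0$. Then there is a symmetric $2\times2$ matrix $M$ with spectrum in $[0.95,\kappa_0]$ such that, for $F(x)=Mx$ and a suitable starting point,*
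$$\Psi(x^{k+1})\ge(1-C_0/\Lambda)\Psi(x^k)>0\quad\text{for all }k.$$
*For another starting point, $\Psi(x^1)\ge(1-C_0/\Lambda^2)\Psi(x^0)>0$.*

*Consequently, for $n\ge2$, $\lambda\le0.95$ and $\kappa\ge\kappa_0$,*
$$1-\mathcal Q_n\asymp\Lambda^{-2},\qquad c\Lambda\ln\frac1\varepsilon\le\mathcal I_n(\varepsilon)\le C\Lambda^2\ln\frac1\varepsilon,$$
*with constants depending only on $\lambda,\kappa,\sigma,\gamma,\eta$.*

**Proof:** **Step 1: the problem.** Put $\kappa_0=3\cdot10^6/[(1-\sqrt\gamma)(1-\eta)]$. Let $M$ have eigenvalue $\tau$ on $(1,1)^T$ and eigenvalue $\kappa_0$ on $(-1,1)^T$. Introduce coordinates $(u,y)$ by
$$x=(-u-y/\kappa_0,\ -u+y/\kappa_0),\qquad F(x)=(-\tau u-y,\ -\tau u+y).$$
The iteration commutes with positive scalings and with $y\mapsto-y$, and $\Psi$ is even in $y$.

Take $u=1$ and $y\in[y_0,y_1]$, where $y_0=40/\Lambda$ and $y_1=1000y_0/\gamma^2$. Below, $o(1)$ refers to $\Lambda\to\infty$ and is uniform in $\theta,p,w,y$. The two pairs $(x_i,F_i)$ are $z_\pm=(-1\pm y/\kappa_0,-\tau\pm y)$. With $d_\pm=(\psi_b+w\psi_a)(z_\pm)$, a trial gives
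$$u^+=1-sB_w,\qquad y^+=y-s\kappa_0J_w,$$
where $B_w=-(d_++d_-)/2$ and $J_w=(d_+-d_-)/2$.

Let $\Phi=\phi(-1,-\tau)\in[1.95,2+\sqrt2]$. Then $\Psi(1,y)=\Phi^2+o(1)$, and Euler's identity gives
$$-(\psi_a+\tau\psi_b)(z_\pm)=\Phi^2+o(1).\tag{4.7}$$
The points $z_\pm$ lie on the rays through $(-1,g_\pm-1)$, where
$$\pm\big(g_\pm-(1-\tau)\big)=y\,\frac{1-\tau/\kappa_0}{1\mp y/\kappa_0}\ge\frac{20}\Lambda.$$
Since $J_0=\frac\Phi2[f'(g_+)-f'(g_-)]+o(1)$, Lemma 4.1 gives $1/60\le J_0\le4$. From (4.7) and Lemma 2.1 we obtain
$$J_w=(1-\tau w)J_0+o(1),\qquad B_1\ge\Phi^2-o(1),\qquad w\le B_w\le14,\tag{4.8}$$
$$\partial_u\Psi=2\Phi^2+o(1)\le24,\qquad\partial_y\Psi=2(1-\tau/\kappa_0)J_0+o(1)\ge1/60.\tag{4.9}$$

**Step 2: the trial $t=0$ fails.** Here $U:=-u^+\ge\Phi^2-1-o(1)$. Whatever $y^+$ is, one of the two new pairs has both entries at least $\tau U$. Hence $\Psi(x^+)\ge\frac12(c_0\tau U)^2$.

We have $c_0\tau(\Phi-1/\Phi)\ge2-o(1)$. If $\vartheta\le1/20$, this follows from $c_0\ge1.9$, $\tau\ge0.95$ and $\Phi\ge1.95$. Otherwise $\tau=1$ and $p\to\infty$, and the expression is at least $3-(2\theta)^{2/p}\ge2-o(1)$. Thus $\Psi(x^+)\ge(2-o(1))\Phi^2>\Psi(x)$.

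**Step 3: a criterion for $t\ge1$.** Put $\rho_t(y)=s\kappa_0J_w/(2y)$, and suppose $\rho_t(y)\ge\gamma^{-1/2}$. By (4.8), $J_w\ge(1-\eta)/120$. Lemma 2.1(iv), applied at the mirror point $(1,-y)$, together with (4.8) and (4.9), gives
$$\Psi(x^+)-\Psi(x)\ge-336s+\frac{s\kappa_0J_w-2y}{60}\ge s\Big(\frac{\kappa_0(1-\sqrt\gamma)(1-\eta)}{7200}-336\Big)>0.$$
Such a trial therefore fails.

**Step 4: a self-similar orbit.** Let $T$ be the largest integer with $\gamma^{T+1}\kappa_0\ge240y_0$, and put $s_*=\gamma^T$. Then $s_*\asymp1/\Lambda$ with uniform constants, so $T\to\infty$. By (4.8), $\rho_T(y_0)\ge1/\gamma$ and $\rho_T(y_1)<1/2$. Let $y_*$ be the smallest solution in $[y_0,y_1]$ of
$$\rho_T(y)=1-\tfrac12s_*B_{\eta^T}(y).\tag{4.10}$$
On $[y_0,y_*]$ we have $\rho_T\ge1-o(1)$, and
$$\rho_t/\rho_T=\gamma^{t-T}\big(1-\tau\eta^t+o(1)\big).$$
For $T/2\le t<T$, this quotient is at least $\gamma^{-1}(1-o(1))$. For $1\le t<T/2$, it tends to infinity. By Steps 2 and 3, all trials $t<T$ fail on $[y_0,y_*]$.

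At $y=y_*$, equation (4.10) says that the trial $T$ gives
$$(u^+,y^+)=u^+\cdot(1,-y_*),\qquad1-14s_*\le u^+\le1-s_*\eta^T.$$
It passes, because $(u^+)^2\le1-s_*^2$. By symmetry and homogeneity, the same step is repeated forever. The ratio of successive merit values is $(u^+)^2\ge1-28s_*$.

At $y=y_0$ the trial $T$ fails, by Step 3. Hence it passes with equality at some $y\in(y_0,y_*]$, where the ratio is $1-\sigma s_*^2$. The remaining assertions follow from Theorem 3.1(i). □

### 4.3 The case $\theta=0$

The value $\theta=0$ appears in the statement of [6, Theorem 3.1] and in the experiments of [6]. Here $\psi=2\min\{a,b\}^2$ is differentiable for $a\ne b$. The following example shows that this value must be excluded from the theorem.

**Proposition 4.1** *Let $\theta=0$. For any admissible $\sigma,\gamma,\eta$, there are a strongly monotone affine map on $\Re^2$ and a starting point such that $x_i^k\ne F_i(x^k)$ for all $i,k$, every line search terminates, and $\Psi(x^k)\ge1$ for all $k$.*

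**Proof:** Choose a positive integer $d$ with $\delta:=1-\gamma/(1-\gamma^d)>0$, and put $\ell=(16/\delta)^r/\delta$. Let
$$F(x)=(x_1+\ell x_2+e_1,\ x_2-\ell x_1+e_2),$$
and write $u=-x_1$, $v=F_2$ and $g=F_1-x_1$. When $u,g>0$ and $x_2>v$, a trial gives
$$u^+=(1-4sw)u,\qquad v^+=(1-4s)v-4\ell swu,\qquad g^+=g-4\ell sv.$$
Moreover, $x_2^+>v^+$ and $\frac12\Psi(x^+)=(u^++(g^+)_-)^2+(v^+)^2$.

Prescribe $t_k=t_0+kd$, put $s_k=\gamma^{t_k}$, and define $u_k,v_k$ by this recursion from $u_0=v_0=1$. For large $t_0$, both sequences decrease and stay above $1/2$. Put $g_k=4\ell\sum_{i\ge k}s_iv_i>0$. Take $x^0=(-1,2)$, and choose $e_1,e_2$ so that $F(x^0)=(g_0-1,1)$. It remains to show that the line search selects $t_k$.

The trial $t_k$ decreases $\Psi$ by at least $2s_k$. Since $\Psi\le4$, it passes.

If $s\ge s_k/\gamma$, then $g_k\le4\ell v_k(1-\delta)s$, so $g^+\le-2\ell\delta s$. The first square in $\frac12\Psi$ therefore increases by at least $\ell\delta s$. The second decreases by at most $\min\{1,8s+8\ell sw\}$. If $w\le\delta/16$, then $8s+8\ell sw<\ell\delta s$. If $w>\delta/16$, then $\ell\delta s>1$. In both cases the trial fails. Thus $\Psi(x^k)=2(u_k^2+v_k^2)\ge1$ for all $k$. □

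## 5 Some Final Remarks

The restriction $p\ge2$ in [6] is not needed for linear convergence. However, no exponent of $\kappa$ bounds the complexity of Algorithm 2.1 for all $p>1$, and no rate holds uniformly as $p\to\infty$ or $\theta\downarrow0$. These are worst-case statements, and we have not optimized the constants. They are compatible with the behavior reported in [6] on particular test problems. The slow orbits in our examples all have a negative component, which the safeguard of Theorem 3.2 rules out.

Three gaps remain. The exact exponent of $\kappa$ in $\mathcal I_n(\varepsilon)$ is determined here only for $q\ge4r$ and fixed $n$. In that range, the exponent of the Lipschitz constant is $q/2$ for gradient maps, but for general maps our bounds only place it between $q/2$ and $q$. For $p\ge2$, the dependence of $\mathcal Q_n$ on $\Lambda$ is sharp, while that of $\mathcal I_n(\varepsilon)$ is only shown to lie between $\Lambda$ and $\Lambda^2$.
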